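# On the Domain of a Lower Semicontinuous Solution Map in Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of solvable right-hand sides of a linear complementarity problem whose solution map is lower semicontinuous. This cone may be nonconvex. We prove that it is described by a theorem of the alternative: either the problem has a solution, or some complementary basis passes a test on the signs of principal minors, but not both. Among nondegenerate matrices, this alternative characterizes lower semicontinuity. We also show that, in some dimension, there is a nonempty open set of matrices with lower semicontinuous solution maps whose domains are star-shaped about no point except the origin.

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. We denote by $S_M(q)$ the set of vectors $z$ satisfying

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1.1}$$

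The vectors $q$ with $S_M(q)\neq\emptyset$ are called solvable. They form a closed cone $\mathrm{Dom}\,S_M$. The map $S_M$ is lower semicontinuous (l.s.c.) if, whenever solvable vectors $q^m$ tend to $q$, every element of $S_M(q)$ is a limit of elements $z^m\in S_M(q^m)$. Phung [7, Theorems 2.1 and 3.1] proved that in this case $M$ is nondegenerate, that is, it has no zero principal minor, and $S_M$ is Lipschitz on its domain.

The last step of that proof is needed because the domain may be nonconvex: two solvable vectors are joined by a broken line, whose corner depends on them. For example,

$$M=\begin{pmatrix}1&0\\1&-1\end{pmatrix}$$

has an l.s.c. solution map with domain $\{q: q_2+\max(0,-q_1)\ge0\}$, although the linear constraints in (1.1) are consistent for every $q$. This leads to two questions. Which cone is $\mathrm{Dom}\,S_M$, that is, what certifies that a vector lies outside it? And is there always one nonzero point from which the whole domain is visible?

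Both questions are easy when the domain is convex, which means that $M$ is a $Q_0$-matrix. The domain is then generated by the columns of $(I_n,-M)$, and Farkas' lemma applies. The duality theorem of Fukuda and Terlaky [3] for sufficient matrices, the pivoting method of Murthy, Parthasarathy and Sriparna [5] for Lipschitzian $Q_0$-matrices, and the stability criterion of Yao and Yang [9, Sec. 5] all belong to this case. Without convexity, the closest work known to us is Stone's study of problems with an invariant number of solutions [8], [2, Chap. 6]. It relates the boundary of the domain to the facets at which the principal minors change sign.

In Sec. 2 we answer the first question for every matrix with an l.s.c. solution map, by an alternative that holds for no other nondegenerate matrix. In Sec. 3 we use it to answer the second question in the negative. Besides [7] and the standard facts in [2], we need the theorem of Murthy, Parthasarathy and Sabatini [4]: if $\mathrm{Dom}\,S_M=\mathbb R^n$ and $S_M$ is Lipschitz, then $M$ is a P-matrix, that is, all its principal minors are positive.

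Let $I=\{1,\dots,n\}$, and let $M=(m_{ij})$ be nondegenerate. The principal submatrix indexed by $\alpha\subseteq I$ is $M_\alpha$, with $\det M_\emptyset=1$. A subset $\beta\subseteq I$ is also called a *basis*. Exchanging $w_j$ and $z_j$ for $j\in\beta$ turns $w=Mz+q$ into an equivalent system

$$x=M[\beta]\,y+q[\beta].$$

Here $M[\beta]$ is the principal pivot transform of $M$, and $q\mapsto q[\beta]$ is a linear isomorphism. We write $M[j]$ for $M[\{j\}]$. Tucker's formula [2, Sec. 4.1] states that

$$\det M[\beta]_\alpha=\det M_{\alpha\triangle\beta}\,/\det M_\beta. \tag{1.2}$$

The solutions of (1.1) are the basic solutions $y=0$, $x=q[\beta]$ with $q[\beta]\ge0$. In particular, $S_M$ is locally bounded. If $q[\beta]_j=0$, a pivot on $j$ does not change $q[\beta]$. Nondegeneracy also gives

$$z_j(Mz)_j=0\ \text{ for all } j\quad\Longrightarrow\quad z=0. \tag{1.3}$$

Finally, let $(\bar w,\bar z)$ solve (1.1) for $\bar q$. Put $\beta=\{j:\bar z_j>0\}$ and $J=\{j:\bar w_j=\bar z_j=0\}$. The problem with data $M[\beta]_J$, $q[\beta]_J$ is the *reduced problem* at $\bar z$. For $\alpha\subseteq J$, its vector of basic variables is $q[\beta\cup\alpha]_J$. Since $\bar q[\beta\cup\alpha]=\bar q[\beta]$, the other entries of $q[\beta\cup\alpha]$ are positive for $q$ near $\bar q$. Thus a solution of the reduced problem gives an element of $S_M(q)$, and this element tends to $\bar z$ as $q\to\bar q$.

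## 2. Lower Semicontinuity Is Equivalent to a Theorem of the Alternative

For a nondegenerate matrix $A$, let

$$\chi(A):=\sum_\alpha(-1)^{|\alpha|}\operatorname{sgn}\det A_\alpha, \tag{2.1}$$

where the sum includes $\alpha=\emptyset$. This is the number of positive principal minors of $-A$ minus the number of negative ones. The empty matrix has $\chi=1$, a nonempty P-matrix has $\chi=0$, and a negative $1\times1$ matrix has $\chi=2$.

A basis $\beta$ is called a *certificate* for $q$ if

$$T(\beta,q):=\{j:q[\beta]_j<0\}\ne\emptyset\qquad\text{and}\qquad\chi\big(M[\beta]_{T(\beta,q)}\big)\ne0. \tag{2.2}$$

By (1.2), for $j\notin T$ we have

$$\chi(M_{T\cup\{j\}})=\chi(M_T)-\operatorname{sgn}(m_{jj})\,\chi(M[j]_T). \tag{2.3}$$

If $\chi(M_T)\neq0$ and $j\in T$, then the following two statements hold.

(A) At least one of $\chi(M_{T\setminus\{j\}})$ and $\chi(M[j]_{T\setminus\{j\}})$ is nonzero.

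(B) There is $\alpha\subseteq T\setminus\{j\}$ such that the $j$-th diagonal entry of $M[\alpha]$ is negative.

Statement (A) follows from (2.3). If (B) failed, the terms of (2.1) indexed by $\alpha$ and $\alpha\cup\{j\}$ would cancel in pairs.

We prepare the first main result by three lemmas. The first one is known for Lipschitzian matrices [5].

**Lemma 2.1.** *If $S_M$ is l.s.c., so are the solution maps of all principal pivot transforms and all principal submatrices of $M$.*

*Proof.* The map $S_M$ is l.s.c. exactly when the set of solution pairs $(w,z)$ is l.s.c. in $q$. A pivot only permutes the coordinates of these pairs and changes $q$ by an isomorphism.

Now let $p^m\to p$ in $\mathrm{Dom}\,S_{M_\alpha}$ and $z\in S_{M_\alpha}(p)$. Extend $p^m$ and $p$ to vectors $q^m,q\in\mathbb R^n$ by giving all new entries one large value. By local boundedness, every $q^m$ is then solvable, and $(z,0)\in S_M(q)$ with $w_j>0$ for $j\notin\alpha$. Choose $z^m\in S_M(q^m)$ tending to $(z,0)$. For large $m$, complementarity forces $z^m_j=0$ outside $\alpha$. Hence $z^m_\alpha\in S_{M_\alpha}(p^m)$. ■

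**Lemma 2.2.** *Let $S_M$ be l.s.c., let $T\ne\emptyset$, and let $\chi(M_T)\ne0$. If*

$$w=Mz,\qquad z\ge0,\qquad w_T\ge0,\qquad w_jz_j\le0\ \ (j\notin T), \tag{2.4}$$

*then $w_T=z_T=0$.*

*Proof.* Take a counterexample $(M,T)$ with $n$ minimal and, subject to this, with $|T|$ minimal. Put $\sigma=I\setminus T$. Call $z$ *bad* if it satisfies (2.4) and $(w_T,z_T)\neq0$.

Every bad vector satisfies

$$z_j>0\ \ (j\in\sigma),\qquad (w_j,z_j)\ne(0,0)\ \ (j\in T). \tag{2.5}$$

Indeed, if $z_j=0$ for some $j\in\sigma$, deleting row and column $j$ gives a smaller counterexample, by Lemma 2.1. If $w_j=z_j=0$ for some $j\in T$, then $T\neq\{j\}$, and a pivot on $j$ leaves both vectors unchanged. By (A), deleting $j$ from $M$ or from $M[j]$ again gives a smaller counterexample.

Consequently all bad vectors lie in the pointed polyhedral cone

$$P:=\{z\ge0:\ (Mz)_T\ge0,\ (Mz)_\sigma\le0\}.$$

Every element of $P$ satisfies (2.4), so some extreme ray of $P$ is bad. Let $z$ generate any bad extreme ray, and let $w=Mz$. At least $n-1$ of the $2n$ numbers $w_j,z_j$ vanish. By (2.5), no pair $(w_j,z_j)$ contains two zeros, and by (1.3) some pair contains none. Hence there is exactly one index $i$ with $w_iz_i\ne0$, and every other pair contains exactly one zero.

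Suppose that $i\in\sigma$. Then $w_i<0$, and $z$ is a strictly complementary solution of (1.1) for $q=-w_ie_i$, where $e_i$ is the $i$-th unit vector. So this $q$ is interior to $\mathrm{Dom}\,S_M$. Near it there is an interior point $\bar q$ with $\bar q_T=0$ and $\bar q_\sigma>0$. We apply lower semicontinuity to $0\in S_M(\bar q)$. For any $p\in\mathbb R^T$ and small $t>0$, the vector $(tp,\bar q_\sigma)$ has a solution near $0$, whose $\sigma$-components must vanish. Thus $tp$, and hence $p$, is solvable for $M_T$. By Lemma 2.1, [7] and [4], $M_T$ is a P-matrix. This contradicts $\chi(M_T)\neq0$.

Therefore $i\in T$, and every bad extreme ray satisfies

$$w,z\ge0,\qquad w_\sigma=0,\qquad w_i,z_i>0,\qquad w_jz_j=0\ \ (j\neq i). \tag{2.6}$$

Choose $\alpha$ by (B) for the index $i$. After the exchange on $\alpha$, (2.6) shows that $(M[\alpha],\{i\})$ is also a counterexample. By minimality $T=\{i\}$, and so $m_{ii}<0$.

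Since $M$ is nonsingular, the equations $w_\sigma=0$ define a line. Thus there is only one bad extreme ray. On it $w_i=cz_i$ with $c>0$, and on all other extreme rays $w_i=z_i=0$. The linear function $(Mz)_i-cz_i$ therefore vanishes on $P$.

But $P$ has nonempty interior. Indeed, the generator of the bad ray has $z>0$ and $w_i>0$, and a small perturbation makes $w_\sigma<0$. The linear function then vanishes identically, which gives $m_{ii}=c>0$, a contradiction. ■

Call $q$ *generic* if no vector $q[\beta]$ has a zero entry. The next lemma is proved by crossing walls, in the manner of the classical parity and degree arguments [6], [2, Chap. 6].

**Lemma 2.3.** *For every nondegenerate $M$, the number*

$$E(q):=\sum_{\beta:\ \beta\cap T(\beta,q)=\emptyset}\chi\big(M[\beta]_{T(\beta,q)}\big) \tag{2.7}$$

*is the same for all generic $q$.*

*Proof.* Two generic vectors can be joined by a path that crosses the distinct hyperplanes $\{q:q[\beta]_j=0\}$ one at a time. At a crossing, each $q[\beta]$ has at most one zero entry. The bases with a zero entry split into pairs $\beta,\beta\cup\{j\}$, where $j\notin\beta$ is the position of that entry. The other terms of (2.7) do not change.

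The two bases of a pair have the same set $T$ of negative entries at the crossing. If $T\cap\beta\ne\emptyset$, neither is counted on either side. Otherwise put $A=M[\beta]$ and $t=q[\beta]_j$, so that $q[\beta\cup\{j\}]_j=-t/a_{jj}$. The contribution of the pair is as follows.

| | $t>0$ | $t<0$ |
|---|---|---|
| $a_{jj}>0$ | $\chi(A_T)$ | $\chi(A_{T\cup\{j\}})+\chi(A[j]_T)$ |
| $a_{jj}<0$ | $\chi(A_T)+\chi(A[j]_T)$ | $\chi(A_{T\cup\{j\}})$ |

By (2.3), the two entries in each row agree. ■

**Theorem 2.1.** *For a nondegenerate matrix $M$, the following statements are equivalent.*

(a) *$S_M$ is l.s.c.*

(b) *No solvable vector has a certificate.*

(c) *Every $q\in\mathbb R^n$ either is solvable or has a certificate, but not both.*

*In particular, (c) holds for every matrix with an l.s.c. solution map.*

*Proof.* (a) ⇒ (b). Suppose that $z\in S_M(q)$ and that $q$ has a certificate. After a pivot we may assume that the certificate is $\emptyset$. Then $q_T<0$, $q_j\ge0$ for $j\notin T$, and $\chi(M_T)\ne0$. We obtain $(Mz)_T\ge-q_T>0$, while $z_j(Mz)_j=-z_jq_j\le0$ for $j\notin T$. This contradicts Lemma 2.2.

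(b) ⇒ (c). A generic $q>0$ is solvable. By (b), the only nonzero terms of $E(q)$ are those with $T(\beta,q)=\emptyset$, and each of them equals $1$. So the constant in Lemma 2.3 is positive. For a generic unsolvable vector, (2.7) must then contain a nonzero term, and its basis is a certificate.

Let $q$ be any unsolvable vector. As the domain is closed, $q$ is a limit of generic unsolvable vectors with a common certificate $\beta$ and a common set $T$. Thus

$$q[\beta]_T\le0,\qquad q[\beta]_{I\setminus T}\ge0,\qquad\chi(M[\beta]_T)\ne0. \tag{2.8}$$

Suppose that $q[\beta]_j=0$ for some $j\in T$. By (A), we can remove $j$ from $T$ and preserve (2.8), after pivoting on $j$ if necessary. Repeating this, we reach $T=T(\beta,q)$. This set is nonempty because $q$ is unsolvable.

(c) ⇒ (a). Property (b) is invariant under pivots. It also passes to principal submatrices: if a vector has both a solution and a certificate for $M_J$, extending it by large positive entries gives such a vector for $M$. By the implication just proved, every reduced problem satisfies (c).

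Let $\bar z\in S_M(\bar q)$, and let $q$ be solvable and close to $\bar q$. A certificate $\alpha$ for the reduced problem at $\bar z$ would give the certificate $\beta\cup\alpha$ for $q$, because the entries outside $J$ are positive. Hence the reduced problem is solvable. It supplies elements of $S_M(q)$ tending to $\bar z$ as $q\to\bar q$.

The final assertion follows since an l.s.c. solution map has a nondegenerate matrix [7]. ■

*Remark 2.1.* A certificate involves one basis, and only the principal submatrix indexed by its infeasible rows. For instance, when $S_M$ is l.s.c., a basis with exactly one infeasible row proves unsolvability if the diagonal entry of that row is negative, whatever its other entries are. In general (2.1) has $2^{|T|}$ terms, and we do not claim that certificates can be checked in polynomial time.

## 3. The Domain Need Not Be Star-Shaped About a Nonzero Point

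If the domain is convex, adding any $d\ge0$ preserves solvability. In the example of Sec. 1, adding $e_2$ does so. Our second main result shows that lower semicontinuity does not guarantee any such direction.

**Theorem 3.1.** *For some $n$ there is a nonempty open set of matrices $M\in\mathbb R^{n\times n}$ with the following properties.*

(a) *$S_M$ is l.s.c., and hence Lipschitz on its domain.*

(b) *For every $d\ne0$ there is a solvable $q$ such that $q+d$ is unsolvable.*

*In particular, $\mathrm{Dom}\,S_M$ is star-shaped about no point other than $0$.*

The proof uses four lemmas. We find a polygonal path of $4\times4$ matrices along which no direction preserving solvability can be carried. Then we encode the whole path in a single larger matrix.

For a nondegenerate $M$, a *fold* is a pair $(\beta,i)$ with $i\notin\beta$ and $\det M_\beta\det M_{\beta\cup\{i\}}<0$. Folds correspond to the reflecting facets of [2, Chap. 6]. The *normal* of the fold is the vector $\eta$ defined by $\eta^Tq=q[\beta]_i$. We put

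$$\begin{aligned}
R(M)&:=\{d:\ \eta^Td\ge0\text{ for every fold normal }\eta\},\\
\Gamma&:=\{(w,z)\ge0:\ w^Tz=0\},\\
\Gamma(\beta,i)&:=\{(w,z)\ge0:\ w_{\beta\cup\{i\}}=0,\ z_{I\setminus\beta}=0\}.
\end{aligned}$$

We say that $M$ has *property* (U) if it is nondegenerate and, for every fold $(\beta,i)$,

$$(u,v)\in\Gamma-\Gamma(\beta,i),\quad u=Mv\qquad\Longrightarrow\qquad v=0. \tag{3.1}$$

This says that a solution lying in $\Gamma(\beta,i)$ is the only solution of its problem. Note that $u_jv_j\le0$ for all $j$ whenever $(u,v)\in\Gamma-\Gamma$.

**Lemma 3.1.** *Property* (U) *defines an open set of matrices and implies that $S_M$ is l.s.c. The matrices with property* (U) *and $R(M)=\{0\}$ also form an open set, and they satisfy assertion* (b) *of Theorem 3.1.*

*Proof.* The folds are locally constant in $M$, their normals vary continuously, and each cone $\Gamma-\Gamma(\beta,i)$ is closed. Both openness statements follow from the compactness of the unit sphere.

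Assume (U), and let $(\bar w,\bar z)$ be a solution. If it lies in $\Gamma(\beta,i)$ for some fold, it is unique. Lower semicontinuity there follows because $S_M$ is locally bounded and has a closed graph. Otherwise, by (1.2), the matrix of the reduced problem at $\bar z$ is a P-matrix. The reduced problem is then always solvable [2, Sec. 3.3], which again gives lower semicontinuity.

Assume also that $R(M)=\{0\}$, and let $d\ne0$. Some fold $(\beta,i)$ has $d[\beta]_i<0$. Choose $q$ with $q[\beta]_i=0$ and all other entries of $q[\beta]$ large and positive. Then $q$ is solvable, while $\beta$ is a certificate for $q+d$ with $T=\{i\}$. By Theorem 2.1, $q+d$ is unsolvable. ■

We start from the circulant matrix

$$N:=\begin{pmatrix}1&2&-3&-5\\-5&1&2&-3\\-3&-5&1&2\\2&-3&-5&1\end{pmatrix}, \tag{3.2}$$

and write $e=(1,1,1,1)^T$.

**Lemma 3.2.** *The matrix $N$ has property* (U). *Each column of $(I_4,-N)$ has a positive scalar product with some fold normal and a negative one with another. Moreover, $e^Td>0$ for all nonzero $d\in R(N)$.*

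*Proof.* The principal minors of order one equal $1$. Those of order two equal $11$ for cyclically adjacent indices and $-8$ for opposite indices. Those of orders three and four equal $-75$ and $-325$. Up to cyclic shifts there are therefore three folds. Their normals, up to positive factors, are as follows.

| Fold | $\eta^T$ | $-\eta^TN$ |
|---|---|---|
| $(\{1\},3)$ | $(3,0,1,0)$ | $(0,-1,8,13)$ |
| $(\{1,2\},3)$ | $(28,-1,11,0)$ | $(0,0,75,115)$ |
| $(\{1,4\},3)$ | $(7,0,11,13)$ | $(0,80,75,0)$ |

The assertion about the columns follows from the table and cyclic symmetry. The four shifts of $(3,0,1,0)^T$ are linearly independent and sum to $4e$, which proves the last assertion.

If $u=Nv$, the table gives

$$\begin{aligned}
3u_1+u_3+8v_3+13v_4&=v_2,\\
28u_1+11u_3+75v_3+115v_4&=u_2,\\
7u_1+11u_3+13u_4+80v_2+75v_3&=0.
\end{aligned}$$

Let $(u,v)$ be as in (3.1). For the first two folds, $u_1,u_3,v_3,v_4\ge0$. Since $u_2v_2\le0$, the first two equations force these four numbers, and then $u_2$ and $v_2$, to vanish. For the third fold, the five variables in the last equation are nonnegative, so they vanish. In every case $u_jv_j=0$ for all $j$, and (1.3) gives $v=0$. ■

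Let $\mathcal O$ be the open set of $4\times4$ matrices with property (U) whose principal minors have the same signs as those of $N$. It contains every *scaling* $DND'$, where $D,D'$ are positive diagonal matrices, and

$$R(DND')=D\,R(N). \tag{3.3}$$

A *chain* is a finite sequence of matrices $A^0,\dots,A^g$, with vectors $b_k,c_k\in\mathbb R^4$, such that for $k=1,\dots,g$

$$A^k=A^{k-1}-b_kc_k^T,\qquad[A^{k-1},A^k]\subset\mathcal O,\qquad\pm b_k\notin R(A^{k-1})\cup R(A^k). \tag{3.4}$$

A sequence of vectors $d^0,\dots,d^g$ is *compatible* with the chain if

$$d^k\in R(A^k)\ \ (0\le k\le g),\qquad d^k-d^{k-1}\in\mathbb Rb_k\ \ (1\le k\le g). \tag{3.5}$$

**Lemma 3.3.** *There is a chain with $g\ge1$ whose only compatible sequence is zero.*

*Proof.* First consider a continuous path $A(s)$, $0\le s\le1$, of scalings of $N$, and a vector $\nu\ne0$ such that $\nu^TA(s)$ is constant. We claim that the endpoints are joined by a chain with all $b_k\in\nu^\perp$.

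Fix $s$. By Lemma 3.2 and (3.3), the closed cone $R(A(s))$ is pointed. This cone and its negative cannot cover the connected unit sphere of $\nu^\perp$. Hence $\nu^\perp$ has a basis lying outside both cones, and this basis remains outside them when the matrix is slightly perturbed. For $s'$ near $s$, expand the columns of $A(s')-A(s)$ in this basis. The difference becomes a sum of three small matrices of rank at most one, which gives a chain from $A(s)$ to $A(s')$. Chains can be reversed and concatenated, so the claim follows from the connectedness of $[0,1]$.

Call $y\in\mathbb R^4$ *reachable* if there is a chain from $A^0=N$ to a scaling $A^g=DND'$ such that every compatible sequence satisfies

$$y^TD^{-1}d^g\ge e^Td^0. \tag{3.6}$$

The vector $e$ is reachable, with $g=0$. If $y$ is reachable, then by (3.3) so is $y+t\eta$, for every $t\ge0$ and every fold normal $\eta$ of $N$.

The hyperplanes orthogonal to the columns of $(I_4,-N)$ divide $\mathbb R^4$ into open chambers. Suppose that $y$ is reachable and that $y,y'$ lie in the same chamber. Put $y(s)=(1-s)y+sy'$ and

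$$D(s):=D\operatorname{diag}\Big(\frac{y_j(s)}{y_j}\Big),\qquad D'(s):=D'\operatorname{diag}\Big(\frac{(N^Ty)_j}{(N^Ty(s))_j}\Big).$$

These diagonal matrices are positive. The vector $\nu:=D(s)^{-1}y(s)=D^{-1}y$ does not depend on $s$, and neither does $\nu^TD(s)ND'(s)=y^TND'$. By the claim, the chain extends to $D(1)ND'(1)$ through steps that leave $\nu^Td^k$ unchanged. Hence $y'$ is reachable.

Next consider two adjacent chambers, the first of which consists of reachable vectors. Let $p$ be a relative interior point of their common wall. By Lemma 3.2, some fold normal $\eta$ points across this wall into the second chamber. For small $t>0$, the vector $p-t\eta$ is reachable, and hence so is $p+t\eta$. Thus the second chamber also consists of reachable vectors.

Since $N^Te=-5e$, both $e$ and $-e$ lie in chambers. It follows that $-e$ is reachable, by a chain with $g\ge1$. For this chain, (3.3), (3.6) and Lemma 3.2 give

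$$e^Td^0\le-e^TD^{-1}d^g\le0,$$

so $d^0=0$. If $d^{k-1}=0$, then $d^k\in\mathbb Rb_k\cap R(A^k)=\{0\}$ by (3.4). The whole sequence therefore vanishes. ■

Let $E_k$ be the orthogonal projection of $\mathbb R^g$ onto its first $k$ coordinates, with $E_0=0$. For a nonsingular $g\times g$ matrix $U$, put $G=U^TU$, and let $U^\gamma$ consist of the columns of $U$ indexed by $\gamma$. For a nonnegative diagonal matrix $\Lambda=\operatorname{diag}(\lambda_j)_{j\in\gamma}$, define

$$\Pi(\gamma,\Lambda):=U^\gamma(G_\gamma+\Lambda)^{-1}(U^\gamma)^T, \tag{3.7}$$

with value $0$ if $\gamma=\emptyset$. Then $\Pi_\gamma:=\Pi(\gamma,0)$ is the orthogonal projection onto the range of $U^\gamma$.

**Lemma 3.4.** *For every $g\ge1$ and $\delta>0$ there is a nonsingular upper triangular $U$ such that all matrices* (3.7) *lie within distance $\delta$ of the polygonal line $\bigcup_{k=1}^g[E_{k-1},E_k]$.*

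*Proof.* For $\varepsilon>0$, let $V$ have the columns $(1,\varepsilon j,\dots,(\varepsilon j)^{g-1})^T$, $j=1,\dots,g$. If $|\alpha|=k$, the minor of $V^\alpha$ in the first $k$ rows is a nonzero constant times $\varepsilon^{k(k-1)/2}$. All its other maximal minors have higher order in $\varepsilon$. Hence the range of $V^\alpha$ tends to that of $E_k$ as $\varepsilon\to0$.

Write $V=QU$ with $Q$ orthogonal and $U$ upper triangular. Applying the preceding observation to the initial sets of columns, we can choose the signs so that $Q\to I_g$. Together with the Cauchy–Binet formula, this gives

$$\Pi_\alpha\to E_{|\alpha|},\qquad\det G_\alpha\sim\kappa_\alpha\,\varepsilon^{|\alpha|(|\alpha|-1)},\quad\kappa_\alpha>0. \tag{3.8}$$

We use the following averaging formula, of a type familiar in least squares theory (cf. [1]):

$$\Pi(\gamma,\Lambda)=\sum_{\alpha\subseteq\gamma}\pi_\alpha\Pi_\alpha,\qquad\pi_\alpha:=\frac{\det G_\alpha\prod_{j\in\gamma\setminus\alpha}\lambda_j}{\det(G_\gamma+\Lambda)}. \tag{3.9}$$

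To verify it, use the expansion $\det(H+\Lambda)=\sum_\alpha\det H_\alpha\prod_{j\in\gamma\setminus\alpha}\lambda_j$. For $H=G_\gamma$ it shows that the nonnegative numbers $\pi_\alpha$ sum to $1$. For $H=G_\gamma+pr^T$, the formula for the determinant of a rank-one update gives

$$r^T(G_\gamma+\Lambda)^{-1}p=\sum_\alpha\pi_\alpha\,r_\alpha^TG_\alpha^{-1}p_\alpha$$

for all $p,r$, which proves (3.9).

Let $\alpha,\alpha'\subseteq\gamma$ with $|\alpha'|\ge|\alpha|+2$, and take $j\in\alpha'\setminus\alpha$. By (3.8),

$$\pi_\alpha\pi_{\alpha'}=\frac{\det G_\alpha\,\det G_{\alpha'}}{\det G_{\alpha\cup\{j\}}\,\det G_{\alpha'\setminus\{j\}}}\;\pi_{\alpha\cup\{j\}}\,\pi_{\alpha'\setminus\{j\}}=O(\varepsilon^2),$$

uniformly in $\Lambda$. Let $\varepsilon\to0$ while $\gamma$ and $\Lambda$ vary arbitrarily. Every limit of the weights is then supported on sets whose sizes differ by at most one. By (3.8) and (3.9), every limit of the bounded family (3.7) lies on the polygonal line. So any sufficiently small $\varepsilon$ will do. ■

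*Proof of Theorem 3.1.* Take the chain of Lemma 3.3, and form the $4\times g$ matrices $B=(b_1,\dots,b_g)$ and $C=(c_1,\dots,c_g)$. Then $A^k=A^0-BE_kC^T$. The segments of the chain form a compact subset of $\mathcal O$. By Lemma 3.4, we can choose $U$ so that

$$A^0-B\,\Pi(\gamma,\Lambda)\,C^T\in\mathcal O\qquad\text{for all }\gamma,\Lambda. \tag{3.10}$$

Set $n=4+g$ and

$$M:=\begin{pmatrix}A^0&BU\\U^TC^T&U^TU\end{pmatrix}. \tag{3.11}$$

By Lemma 3.1, it suffices to show that $M$ has property (U) and that $R(M)=\{0\}$.

Let $\beta$ be a subset of the first four indices and $\gamma$ a subset of the last $g$. Taking a Schur complement, we obtain

$$\det M_{\beta\cup\gamma}=\det G_\gamma\cdot\det\big(A^0-B\Pi_\gamma C^T\big)_\beta.$$

By (3.10), this number has the sign of $\det N_\beta$. Thus $M$ is nondegenerate, and its folds are exactly the pairs $(\beta\cup\gamma,i)$ for which $(\beta,i)$ is a fold of $N$.

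Consider a pair of vectors as in (3.1) for such a fold. Split them into blocks $(u,u')$ and $(v,v')$ of sizes $4$ and $g$. Then $(u,v)\in\Gamma-\Gamma(\beta,i)$ in dimension four, $u'_jv'_j\le0$ for all $j$, and

$$u=A^0v+BUv',\qquad u'=U^TC^Tv+Gv'.$$

On the support $\gamma'$ of $v'$ we can write $u'_j=-\lambda_jv'_j$ with $\lambda_j\ge0$. Solving for $v'$ gives

$$Uv'=-\Pi(\gamma',\Lambda)C^Tv,\qquad u=\big(A^0-B\,\Pi(\gamma',\Lambda)\,C^T\big)v.$$

By (3.10), $v=0$, and then $v'=0$. So $M$ has property (U).

Finally, let $d\in R(M)$, and write it in blocks as $d=(d^0,U^Th)$. Since $U$ is upper triangular, $\Pi_{\{1,\dots,k\}}=E_k$. A pivot on the first $k$ of the last $g$ indices therefore replaces the upper left block of $M$ by $A^k$, and the first block of $d$ by

$$d^k=d^0-BE_kh=d^0-\sum_{j\le k}h_jb_j.$$

The inequalities given by the folds with $\gamma=\{1,\dots,k\}$ say precisely that $d^k\in R(A^k)$. Hence $d^0,\dots,d^g$ is compatible with the chain, and it vanishes by Lemma 3.3. All $b_j$ are nonzero by (3.4), so $h=0$ and $d=0$. This proves (a) and (b).

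If the domain were star-shaped about $d\ne0$, it would contain $(q+d)/2$, and hence $q+d$, for every solvable $q$. This is excluded by (b). ■

*Remark 3.1.* Lemke's method follows solutions continuously along the half-line $q+td$, $t\ge0$, where $d$ is the covering vector. For the matrices of Theorem 3.1, every choice of initial basis and covering vector therefore fails on some solvable $q$, although the solution map is Lipschitz. We have not determined the least dimension in which such matrices exist.
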